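# Robust Constrained Markov Decision Processes: Exact Conic Reformulations with the Fewest Bilinear Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a discounted constrained Markov decision process with $n$ states, at most $\ell$ actions per state and $K$ constraints. Its transition probabilities lie in an $s$-rectangular set given by polyhedral and second-order cone constraints. Under two regularity assumptions, the robust problem over stationary policies is known to be equivalent to a second-order cone programming (SOCP) problem with up to $(K+1)\ell n^2$ bilinear terms. We remove both assumptions and reduce this number to $N=(n-1)\min\{K+1,\ell-1\}$ for a fixed objective level, and to at most $N+1$ for the optimization problem. The reformulations are exact and have polynomial size. For all $n\ge3$, $\ell\ge2$ and $K\ge0$, we show that $N$ terms are necessary, even for semidefinite formulations of unlimited size. We also solve the problem globally to accuracy $\varepsilon$ by a list of ordinary SOCP problems, and determine the best exponent of $1/\varepsilon$ in its length within a factor of two. For a machine replacement problem with 25 states, the number of bilinear terms falls from 2500 to 25.

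## 1 Introduction

A Markov decision process (MDP) describes a system that moves randomly between states under the actions of a decision-maker, who pays a cost at every step [1]. When there are several costs, it is natural to minimize one of them and place budgets on the others. This gives a constrained Markov decision process (CMDP). If its data are known, occupation measures turn it into a linear programming (LP) problem [2].

Transition probabilities are usually estimated, and robust MDPs guard against the resulting errors by evaluating each policy under the worst member of an uncertainty set. Dynamic programming applies when this set separates over state-action pairs [3, 4] or over states [5]. These sets are called $(s,a)$-rectangular and $s$-rectangular, respectively. Convex formulations of regularized robust MDPs were obtained in [6]. More recently, the authors of [7] represented the optimal policies of an unconstrained polyhedral $(s,a)$-rectangular model by an LP problem, whose size is polynomial for a fixed discount factor.

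The constrained case is harder, because each cost has its own worst case. The authors of [8] proved that finding a feasible stationary policy is NP-hard under $(s,a)$-rectangularity, and refuted earlier global guarantees for subgradient methods. Some nonconvexity must therefore be expected in an exact reformulation. A bilinear programming problem was derived for rank-1 uncertainty in [9]. The closest work to ours is that of Varagapriya [10], whose Theorem 1 treats $s$-rectangular sets with polyhedral and second-order cone constraints. Assuming a positive initial distribution and strict feasibility, it gives an equivalent second-order cone programming (SOCP) problem with bilinear constraints. In that problem, every policy variable multiplies every component of $K+1$ dual vectors of length $n$.

A global solver must resolve these products by branching, so we ask how many of them are really needed. For $n$ states, $\ell$ actions per state and $K$ constraints, put
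$$N=(n-1)\min\{K+1,\ \ell-1\}.$$
Our results compare with [10] as follows.

- We reduce the number of bilinear terms from $(K+1)\ell n^2$ to $N$ for a fixed objective level, and to at most $N+1$ for the optimization problem (Theorem 1). Neither assumption of [10] is needed.
- We prove that $N$ cannot be lowered for any $n\ge3$, $\ell\ge2$ and $K\ge0$ (Theorem 2). For $K\ge1$, its order cannot be lowered by using occupation-measure variables either (Theorem 4).
- We approximate the problem by $O(\varepsilon^{-e})$ SOCP problems without bilinear terms, where $e=\min\{n(\ell-1)/2,\ (K+1)(n-1)\}$ (Theorem 3). Such an approximation needs $\Omega(\varepsilon^{-N/2})$ convex sets in the worst case (Theorem 2).

Several of our tools come from earlier work. Fixing one side of a bilinear program is a classical way to make it convex [11], and SOCP relaxations of such programs were studied in [12]. We use scaled copies of variables and perspective constraints, as in disjunctive programming [13, 14]. The lower bounds use the midpoint argument of [15]. The idea of making each cost select its own transition kernel appears in the hardness proof of [8]. Our approximation starts from the geometric programming structure of Bellman inequalities, which was exploited for parametric MDPs in [16].

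Section 2 fixes the notation, and Section 3 derives the reformulations. Section 4 proves the lower bounds, and Section 5 constructs the approximations. Section 6 specializes the results to machine replacement, and Section 7 concludes.

## 2 Constrained Markov decision processes

Let $S$ be a set of $n$ states, $A(s)$ the finite action set at $s$, and $\mathcal K$ the set of state-action pairs. We write $\ell=\max_s|A(s)|$. The initial distribution $\gamma$ is arbitrary, and $\alpha\in(0,1)$ is the discount factor. The running costs are $d^k\in\mathbb R^{\mathcal K}$, $k\in\mathbb K_0=\{0,\dots,K\}$. The cost $d^0$ is to be minimized, and $d^k$ has the budget $\xi_k$ for $k\ge1$.

A stationary policy $f\in F_S$ assigns to each state a probability vector $f(s)=(f(s,a))_{a\in A(s)}$. For transition probabilities $p$, put
$$d^k_f(s)=\sum_a f(s,a)d^k(s,a),\qquad P_f(s,s')=\sum_a f(s,a)p(s'|s,a).$$
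The expected discounted costs are
$$D^k(f,p)=(1-\alpha)\gamma^T(I-\alpha P_f)^{-1}d^k_f. \tag{1}$$
An increasing affine change of $d^k$ changes $D^k$ in the same way. We therefore assume, without loss of generality, that all running costs lie in $[1/2,1]$. Approximation errors refer to this scale.

We call $f$ *associated* with $\rho\in\mathbb R_+^{\mathcal K}$ if $\rho(s,a)=f(s,a)\sum_{a'}\rho(s,a')$ for all $(s,a)$. When $p$ is known, the policies that meet the budgets are those associated with the points of a polytope of occupation measures [2].

Throughout, $\mathbf 1$ is the vector of ones, and inequalities between vectors or matrices are componentwise.

## 3 Robust CMDP problem

Following [10], we write $p=\bar p+\mathfrak u$, where $\bar p$ is observed. The blocks $\mathfrak u(s)=(u(s'|s,a))_{a,s'}$ range independently over the nonempty sets
$$\mathfrak U(s)=\big\{u:\ B(s)u\le b(s),\ \ \|M(s)^Tu+m_0(s)\|_2\le m_1(s)^Tu+m_2(s)\big\}. \tag{2}$$
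The linear constraints ensure that each $p(\cdot|s,a)$ is a probability vector, so these sets are compact. Let $\mathfrak U=\prod_s\mathfrak U(s)$ and $W_k(f)=\max_{\mathfrak u\in\mathfrak U}D^k(f,\bar p+\mathfrak u)$. With the convention $\xi_0=z$, the robust CMDP problem is
$$\min_{z,\ f\in F_S}\ z\qquad\text{s.t.}\qquad W_k(f)\le\xi_k,\quad\forall\,k\in\mathbb K_0. \tag{3}$$
We denote its feasible set by $\mathcal F$, and put $\mathcal F(z)=\{f:(z,f)\in\mathcal F\}$. Raising all $K+1$ bounds by $\varepsilon$ gives the sets $\mathcal F_\varepsilon$ and $\mathcal F_\varepsilon(z)$.

A *formulation with $q$ bilinear terms* of a set $E$ expresses $E$ as an affine image of
$$\{x\in C:\ x_{i_j}\,x_{i'_j}=x_{i''_j},\ \ j=1,\dots,q\}, \tag{4}$$
where $C$ is a convex semialgebraic set of any finite dimension. In particular, $C$ may be defined by arbitrarily many linear, second-order cone and semidefinite constraints. If only the first two types occur, we speak of an *SOCP formulation*. A square counts as one term, as does a product of two affine functions. Theorem 1 of [10] is an SOCP formulation of $\mathcal F$ with $(K+1)|\mathcal K|n$ bilinear terms.

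For a matrix $X\in\mathbb R^{A(s)\times S}$, define
$$\sigma_s(X)=\max_{\mathfrak u(s)\in\mathfrak U(s)}\ \sum_{a,s'}\big(\bar p(s'|s,a)+u(s'|s,a)\big)X(a,s').$$
The function $\sigma_s$ is nondecreasing and positively homogeneous. Since transition probabilities sum to one,
$$\sigma_s(X+y\mathbf 1^T)=\sigma_s(X)+\sum_a y(a),\qquad\forall\,y\in\mathbb R^{A(s)}. \tag{5}$$
The first lemma is conic duality, preceded by one step of facial reduction [17]. Its proof is in Appendix A.

**Lemma 1.** *After possibly replacing the cone constraint in (2) by linear constraints that leave $\mathfrak U(s)$ unchanged, $\sigma_s(X)\le t$ holds if and only if there exist $\beta\ge0$, $\mu$ and $\theta$ such that*
$$\begin{gathered}
B(s)^T\beta-M(s)\mu-\theta m_1(s)=X,\qquad \|\mu\|_2\le\theta,\\
\bar p(s)^TX+b(s)^T\beta+m_0(s)^T\mu+m_2(s)\theta\le t.
\end{gathered} \tag{6}$$
*Here $X$ and $\bar p(s)$ are read as vectors indexed by $(a,s')$.*

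Every upper bound on $\sigma_s$ below stands for a copy of (6). Define the robust Bellman operator
$$(T^k_fv)(s)=(1-\alpha)d^k_f(s)+\alpha\sigma_s\big(f(s)v^T\big).$$
The next lemma is known [5], and we include its short proof.

**Lemma 2.** *The operator $T^k_f$ has a unique fixed point $v^k_f$. Its components lie between $\min d^k$ and $\max d^k$, and $W_k(f)=\gamma^Tv^k_f$. Every $v$ with $v\ge T^k_fv$ satisfies $W_k(f)\le\gamma^Tv$.*

*Proof.* The operator is monotone, and $T^k_f(v+t\mathbf 1)=T^k_fv+\alpha t\mathbf 1$ by (5). Hence it is a contraction in the maximum norm. It maps $[\min d^k,\max d^k]^S$ into itself, so its fixed point lies in this box.

If $v\ge T^k_fv$, then $(I-\alpha P_f)v\ge(1-\alpha)d^k_f$ for every admissible $p$. Since $(I-\alpha P_f)^{-1}\ge0$, we obtain $\gamma^Tv\ge D^k(f,p)$. For $v=v^k_f$, equality holds when each block of $p$ attains $\sigma_s(f(s)v^T)$. Such a $p$ is admissible by rectangularity. ∎

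We next show that the policy at one state need not multiply the value vector at all. Fix a state $s^\circ$ with $|A(s^\circ)|=\ell$. We give each action at $s^\circ$ its own scaled copy of the value vector, and do not require the copies to agree.

**Lemma 3.** *Let $f\in F_S$ and $\lambda_j=f(s^\circ,j)$ for $j\in A(s^\circ)$. Then $W_k(f)\le\xi_k$ if and only if there is a matrix $V\in\mathbb R^{A(s^\circ)\times S}$, with rows $V_j^T$, such that*
$$0\le V_j\le\lambda_j\mathbf 1,\qquad \gamma^TV_j\le\lambda_j\xi_k,\qquad\forall\,j, \tag{7a}$$
$$V_j(s)\ge(1-\alpha)\lambda_jd^k_f(s)+\alpha\sigma_s\big(f(s)V_j^T\big),\qquad\forall\,j,\ s\ne s^\circ, \tag{7b}$$
$$\sum_jV_j(s^\circ)\ge(1-\alpha)d^k_f(s^\circ)+\alpha\sigma_{s^\circ}(V). \tag{7c}$$

*Proof.* If $W_k(f)\le\xi_k$, take $V_j=\lambda_jv^k_f$ and use Lemma 2.

Conversely, let $V$ satisfy (7). Rows with $\lambda_j=0$ vanish by (7a). Letting $j$ range over the remaining actions, define
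$$v_j=V_j/\lambda_j,\qquad t=\max_jv_j(s^\circ),\qquad \delta_j=t-v_j(s^\circ)\ge0,\qquad v=\min_j\,(v_j+\delta_j\mathbf 1),$$
where the minimum is componentwise. Then $v(s^\circ)=t$. Some $\delta_j$ is zero, and for this $j$ we have $\gamma^Tv\le\gamma^Tv_j\le\xi_k$. By Lemma 2, it remains to show that $v\ge T^k_fv$.

For $s\ne s^\circ$ and every $j$, monotonicity and (7b) give
$$(T^k_fv)(s)\le(T^k_fv_j)(s)+\alpha\delta_j\le v_j(s)+\delta_j.$$
Minimizing over $j$ yields $(T^k_fv)(s)\le v(s)$.

At $s^\circ$, row $j$ of $f(s^\circ)v^T$ is at most $V_j^T+\lambda_j\delta_j\mathbf 1^T$. Thus (5) and (7c) give
$$(T^k_fv)(s^\circ)\le\sum_j\lambda_j\big(v_j(s^\circ)+\alpha\delta_j\big)\le t=v(s^\circ).\qquad∎$$

The last ingredient shows that one square $x^2$ suffices to express all products of $x$ with variables in $[0,1]$. Let $\mathcal G$ be the set of $(x,y,\lambda,w)$ for which there exist $t_1,t_2\ge0$ with
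$$0\le\lambda\le1,\qquad w^2\le\lambda t_1,\qquad (x-w)^2\le(1-\lambda)t_2,\qquad t_1+t_2=y. \tag{8}$$
These are linear and second-order cone constraints. Indeed, for $\lambda,t\ge0$, the inequality $w^2\le\lambda t$ is equivalent to $\|(2w,\lambda-t)\|_2\le\lambda+t$.

**Lemma 4.** *For $x\in\mathbb R$ and $\lambda\in[0,1]$, we have $(x,x^2,\lambda,w)\in\mathcal G$ if and only if $w=\lambda x$.*

*Proof.* If $w=\lambda x$, take $t_1=\lambda x^2$ and $t_2=(1-\lambda)x^2$. Conversely, (8) with $y=x^2$ gives
$$(w-\lambda x)^2=(1-\lambda)w^2+\lambda(x-w)^2-\lambda(1-\lambda)x^2\le\lambda(1-\lambda)(t_1+t_2-x^2)=0.\qquad∎$$

**Theorem 1.** *Let $\gamma$ be any initial distribution, and let the sets (2) be nonempty. Put*
$$N_1=(K+1)(n-1),\qquad N_2=\sum_{s\ne s^\circ}\big(|A(s)|-1\big).$$
*The feasible set $\mathcal F$ of (3) has an SOCP formulation with $\min\{N_1,N_2+1\}\le N+1$ bilinear terms. For every $z$, the set $\mathcal F(z)$ has an SOCP formulation with $\min\{N_1,N_2\}\le N$ bilinear terms. These formulations have polynomially many variables and constraints, and each bilinear term is the square of one variable.*

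*Proof.* We give two formulations. The first is
$$\begin{aligned}
\min\ \ & z\\
\text{s.t.}\ \ & f\in F_S,\qquad \gamma^Tv_k\le\xi_k,\qquad x_k=v_k-v_k(s^\circ)\mathbf 1,\\
& v_k(s)\ge(1-\alpha)d^k_f(s)+\alpha v_k(s^\circ)+\alpha\sigma_s(X_{k,s}),\\
& X_{k,s}(a,s^\circ)=0,\qquad \big(x_k(s'),\,y_k(s'),\,f(s,a),\,X_{k,s}(a,s')\big)\in\mathcal G,\\
& y_k(s')=x_k(s')^2,
\end{aligned} \tag{9}$$
where $k\in\mathbb K_0$, $(s,a)\in\mathcal K$ and $s'\ne s^\circ$. Only the $N_1$ equations in the last line are nonconvex. By Lemma 4, the last two lines express $X_{k,s}=f(s)x_k^T$. By (5), the inequalities containing $\sigma_s$ then read $v_k\ge T^k_fv_k$. Lemma 2 shows that the feasible set of (9) projects onto $\mathcal F$.

For the second formulation, impose $f\in F_S$ and one copy of (7) for each $k\in\mathbb K_0$. By Lemma 3, this system also projects onto $\mathcal F$. Its only products of variables are
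$$f(s,a)\,\lambda_j,\qquad f(s,a)\,V_j(s')\qquad(s\ne s^\circ),\qquad\text{and}\qquad z\,\lambda_j. \tag{10}$$
The second factor of each product lies in $[0,1]$.

At each $s\ne s^\circ$, eliminate one policy variable by $\sum_af(s,a)=1$. The first factors in (10) are then $N_2$ policy variables and $z$. For each such factor $x$, introduce a single equation $y=x^2$, shared by all $k$, $j$ and $s'$. Replace every product $x\lambda$ by a new variable $w$ subject to $(x,y,\lambda,w)\in\mathcal G$. Lemma 4 shows that this replacement is exact. It leaves $N_2+1$ bilinear terms. If $z$ is fixed, then $z\lambda_j$ is linear and $N_2$ terms remain.

Problem (9) uses at most $(K+1)n|\mathcal K|$ copies of (8) and $(K+1)n$ copies of (6). The second formulation uses $O(\ell)$ times as many. ∎

*Remark 1.* The form of (2) enters only through Lemma 1. The same counts hold for all compact $s$-rectangular sets, with (6) replaced by a convex description of the epigraph of $\sigma_s$. This covers semidefinite and relative entropy constraints.

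## 4 Lower bounds on the number of bilinear terms

In (3), all costs share one uncertainty set. The next lemma lets us give each cost its own set without adding states or actions. Let $n\ge3$, and fix a set $S^*$ of three states.

**Lemma 5.** *Given $\alpha$, $\gamma$ and $K$, there exist $\tau\in(0,1)$ and positive distributions $\gamma_0,\dots,\gamma_K$, which agree outside $S^*$, with the following property.*

*For each $k$, let $\tilde d^k\in\mathbb R^{\mathcal K}$, and let $\mathcal R_k$ be an $s$-rectangular polytope of transition kernels on which $R(s'|s,a)$ is constant for every $s'\in S^*$ and $(s,a)\in\mathcal K$. Put*
$$J_k(f)=\max_{R\in\mathcal R_k}\ (1-\tau)\gamma_k^T(I-\tau R_f)^{-1}\tilde d^k_f.$$
*Then there are polyhedral sets (2), costs $d^k$, numbers $\xi_k$ and constants $\kappa_k>0$ such that*
$$W_k(f)-\xi_k=\kappa_kJ_k(f),\qquad\forall\,f\in F_S,\ k\in\mathbb K_0.$$

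*Proof.* The Euclidean unit vectors that are supported on $S^*$ and have zero sum form a circle. Choose distinct points $\phi_0,\dots,\phi_K$ on it, and put $\pi_k=\mathbf 1/n+\phi_k/(2n)$. These are positive distributions, and $(\pi_k-\pi_j)^T\phi_k>0$ for $j\ne k$. Choose $\eta\in(0,1)$ so small that
$$(1-\eta)(\pi_k-\pi_j)^T\phi_k\ge3\eta,\qquad\forall\,j\ne k.$$
Define
$$\tau=\alpha\eta,\qquad \gamma_k=\frac{(1-\alpha)\gamma+\alpha(1-\eta)\pi_k}{1-\tau}.$$
The $\gamma_k$ are positive distributions that agree outside $S^*$.

Let $\mathcal P_k(s)$ consist of the blocks with rows $p(\cdot|s,a)=(1-\eta)\pi_k+\eta R(\cdot|s,a)$, where $R\in\mathcal R_k$. We take the convex hull of $\bigcup_k\mathcal P_k(s)$ as the set of admissible blocks at $s$. It is a polytope, and any of its points can serve as $\bar p(s)$.

By hypothesis, the number $\omega_k(s,a)=p(\cdot|s,a)^T\phi_k$ is the same for all $p\in\mathcal P_k(s)$. Since $\|\phi_k\|_\infty\le1$, the choice of $\eta$ gives
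$$p(\cdot|s,a)^T\phi_k\le\omega_k(s,a)-\eta,\qquad\forall\,p\in\mathcal P_j(s),\ j\ne k. \tag{11}$$
Take $L$ with $L\eta\ge\max\tilde d^k-\min\tilde d^k$ for all $k$, and define $d^k$ by
$$(1-\alpha)d^k(s,a)=(1-\tau)\tilde d^k(s,a)+L\big(\phi_k(s)-\alpha\omega_k(s,a)\big).$$

Fix $f$ and $k$. The proof of Lemma 2 applies to arbitrary real costs. Let $v$ be the fixed point that it gives for the model $(\mathcal R_k,\tilde d^k,\tau)$, so that $J_k(f)=\gamma_k^Tv$. Put
$$\hat v=v+L\phi_k+c\mathbf 1,\qquad c=\frac{\alpha(1-\eta)\pi_k^Tv}{1-\alpha}.$$
We have $\max v-\min v\le L\eta$. Together with (11), this shows that $\sigma_s(f(s)\hat v^T)$ is attained in $\mathcal P_k(s)$. Consequently,
$$(T^k_f\hat v)(s)=(1-\tau)\tilde d^k_f(s)+\tau\max_{R\in\mathcal R_k}(R_fv)(s)+L\phi_k(s)+\alpha(1-\eta)\pi_k^Tv+\alpha c=\hat v(s).$$
Therefore
$$W_k(f)=\gamma^T\hat v=L\gamma^T\phi_k+\frac{1-\tau}{1-\alpha}J_k(f).$$
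Set $\xi_k=L\gamma^T\phi_k$. Finally, apply the same increasing affine change to $d^k$ and $\xi_k$ to bring the costs into $[1/2,1]$. ∎

We use the lemma to place a strictly curved surface of dimension $N$ on the boundary of the feasible set.

**Theorem 2.** *Let $n\ge3$, $\ell\ge2$, $K\ge0$, $\alpha$ and $\gamma$ be given. There are a polyhedral instance of (3), with $\ell$ actions at every state, and a level $z$ for which the following hold.*

*(a) Every formulation of $\mathcal F(z)$, and every formulation of $\mathcal F$, has at least $N$ bilinear terms.*

*(b) There is $c>0$ such that, for all $\varepsilon>0$, every family of convex subsets of $\mathcal F_\varepsilon(z)$ that covers $\mathcal F(z)$ has at least $c\,\varepsilon^{-N/2}$ members.*

*Proof.* Denote the actions by $a^0,\dots,a^{\ell-1}$, and put $r=\min\{K+1,\ell-1\}$, so that $N=r(n-1)$. We apply Lemma 5 to the following data and take $z=\xi_0$.

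For $k<r$, let $\mathcal R_k$ contain a single kernel $R$. Under it, action $a^k$ keeps the current state, and every other action draws the next state from $\gamma_k$. Let
$$\tilde d^k(s,a)=\frac{1/\ell-\mathbb 1\{a=a^k\}}{\gamma_k(s)}.$$
For $k\ge r$, take any single kernel and zero costs.

Fix $k<r$ and write $x_s=f(s,a^k)$. The distribution $w^T=(1-\tau)\gamma_k^T(I-\tau R_f)^{-1}$ satisfies
$$w(s)(1-\tau x_s)=\zeta\gamma_k(s),\qquad \zeta=1-\tau+\tau\sum_{s'}w(s')(1-x_{s'})\ge1-\tau.$$
It follows that
$$J_k(f)=\zeta\sum_s\psi(x_s),\qquad\text{where}\quad\psi(x)=\frac{1/\ell-x}{1-\tau x}. \tag{12}$$
Thus $f\in\mathcal F(z)$ if and only if $\sum_s\psi(f(s,a^k))\le0$ for all $k<r$. On $[0,1]$, the function $\psi$ is strictly decreasing and vanishes at $1/\ell$, and
$$\psi''(x)=-\frac{2\tau(1-\tau/\ell)}{(1-\tau x)^3}\le-\tau.$$

Let the $N$ parameters $f(s,a^k)$, with $s\ne s^\circ$ and $k<r$, range over a small cube $Q$ centered at $(1/\ell,\dots,1/\ell)$. Determine $f(s^\circ,a^k)$ from $\sum_s\psi(f(s,a^k))=0$. At every state, divide the remaining probability equally among the other $\ell-r\ge1$ actions. The center of $Q$ gives the uniform policy, so all these are policies if $Q$ is small enough. They form a semialgebraic set $\mathcal M\subseteq\mathcal F(z)$ of dimension $N$.

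Suppose that $f,f'\in\mathcal M$ differ by at least $\Delta>0$ in a parameter with index $k$. The bound on $\psi''$ shows that the sum in (12) is at least $\tau\Delta^2/8$ at their midpoint. With $\kappa=\min_k\kappa_k$, we obtain
$$W_k\Big(\frac{f+f'}2\Big)\ge\xi_k+\frac{\kappa(1-\tau)\tau}{8}\,\Delta^2. \tag{13}$$
In particular, a convex subset of $\mathcal F(z)$ contains at most one point of $\mathcal M$.

(a) Consider a formulation (4) of $\mathcal F(z)$ with $q$ terms. Fixing the first factors of the products at $t\in\mathbb R^q$ makes all its constraints convex. The resulting images $E_t$ are convex, and their union is $\mathcal F(z)$.

By the Tarski–Seidenberg theorem, the set $\{(t,f):f\in E_t\cap\mathcal M\}$ is semialgebraic. By (13), it is the graph of a map from a subset of $\mathbb R^q$ onto $\mathcal M$. A semialgebraic map cannot increase dimension [18, Section 2.8], so $q\ge N$. A formulation of $\mathcal F$ yields one of $\mathcal F(z)$ by adding a linear equation, and hence obeys the same bound.

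(b) Choose $\Delta$ so that the last term in (13) equals $2\varepsilon$. If $Q$ has side length $h$, it contains a grid of spacing $\Delta$ with at least $(h/\Delta)^N$ points. By (13), no convex subset of $\mathcal F_\varepsilon(z)$ contains two of the corresponding policies. Since $\Delta$ is a constant multiple of $\sqrt\varepsilon$, the claim follows. ∎

Theorems 1 and 2 show that, for $n\ge3$, the worst-case number of bilinear terms for $\mathcal F(z)$ is exactly $N$. For $\mathcal F$, it is exactly $N$ when $K\le\ell-2$, and it is $N$ or $N+1$ otherwise.

*Remark 2.* Theorem 2 concerns descriptions of the whole feasible set in which the policy is part of the decision vector, as in [10]. One could instead recover the policy by normalizing a vector $\rho$, which removes every bilinear term when $p$ is known. Theorem 4 in Appendix B shows that, under uncertainty and with $K\ge1$, this saves at most a constant factor for large $n$.

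## 5 SOCP approximations

Rounding the squared variables of Theorem 1 to a grid causes an error proportional to the grid spacing. To approach the bound of Theorem 2(b), we need an error proportional to its square. We obtain it by using the reciprocals of the action probabilities.

Let $Z_k$ be the set of pairs $(h,\xi)$, with $h\in\mathbb R^{\mathcal K}$ and $h>0$, for which some $v>0$ satisfies
$$\gamma^Tv\le\xi,\qquad v(s)\ge(1-\alpha)\sum_a\frac{d^k(s,a)}{h(s,a)}+\alpha\sigma_s\bigg(\Big(\frac{v(s')}{h(s,a)}\Big)_{a,s'}\bigg),\quad\forall\,s\in S. \tag{14}$$
The weights $1/h(s,a)$ need not sum to one.

**Lemma 6.** *The set $Z_k$ has an SOCP formulation of polynomial size with no bilinear terms.*

*Proof.* Put $\hat S=S\cup\{*\}$ and $L=\lceil\log_2(n+1)\rceil$. Let $s,s'$ range over $S$, and $i,i',j$ over $\hat S$. Consider the following system, in which $h$, $X$ and $Y_0,\dots,Y_L$ are nonnegative:
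$$(1-\alpha)\sum_ad^k(s,a)X(s,a,*)+\alpha\sigma_s\big((X(s,a,s'))_{a,s'}\big)\le1,\qquad\sum_{s'}\gamma(s')X(*,s')\le\xi, \tag{15a}$$
$$Y_0(s,j)^2\le h(s,a)X(s,a,j),\qquad Y_0(*,s')^2\le X(*,s'), \tag{15b}$$
$$Y_l(i,i)=1\quad(l\le L),\qquad Y_{l+1}(i,j)^2\le Y_l(i,i')Y_l(i',j)\quad(l<L). \tag{15c}$$
It consists of polynomially many linear and second-order cone constraints.

If $v$ satisfies (14), put $v(*)=1$. A solution of (15) is then
$$X(s,a,j)=\frac{v(j)}{h(s,a)v(s)},\qquad X(*,s')=v(s'),\qquad Y_l(i,j)=\Big(\frac{v(j)}{v(i)}\Big)^{1/2^{l+1}}.$$

Conversely, let (15) hold. Taking $j=s$ in (15b) shows that $h>0$. By induction on $l$, the product of $Y_0$ along any walk of $2^l$ steps from $i$ to $j$ is at least $Y_l(i,j)^{2^l}$. A simple cycle in $\hat S$ can be padded to $2^L$ steps by loops, which have weight one. Its product is therefore at least one. In particular, all entries of $Y_0$ are positive.

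Let $v(j)$ be the least product of the squared entries of $Y_0$ along a walk from $*$ to $j$. Deleting a cycle cannot increase this product. Hence the minimum is attained, $v>0$ and $v(*)=1$. Moreover, $v(j)\le v(i)Y_0(i,j)^2$, so (15b) gives
$$X(s,a,j)\ge\frac{v(j)}{h(s,a)v(s)},\qquad X(*,s')\ge v(s').$$
Substituting these bounds in (15a), and using the monotonicity and homogeneity of $\sigma_s$, yields (14). ∎

**Theorem 3.** *Let $\varepsilon\in(0,1]$ and $\delta=(1-\alpha)\varepsilon$. There is an explicit list of at most*
$$\min\Big\{(1600/\delta)^{(|\mathcal K|-n)/2},\ \ \lceil1/\delta\rceil^{N_1}\Big\}$$
*sets whose union contains $\mathcal F$ and is contained in $\mathcal F_\varepsilon$. Each set has an SOCP formulation of polynomial size, independent of $\varepsilon$, with no bilinear terms.*

*Proof.* We construct one list for each of the two bounds. For a positive vector $g\in\mathbb R^{\mathcal K}$, let $C_g$ be the set of $(z,f)$ with $f\in F_S$ such that
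$$h(s,a)=\frac{2g(s,a)-f(s,a)}{g(s,a)^2}\quad\text{satisfies}\quad(h,\xi_k+\varepsilon)\in Z_k,\qquad\forall\,k\in\mathbb K_0. \tag{16}$$
Since $h$ is affine in $f$, Lemma 6 gives the required formulation of $C_g$. Componentwise, $fh=1-(1-f/g)^2\le1$, so $f\le1/h$. Thus (14) implies $v\ge T^k_fv$, and $C_g\subseteq\mathcal F_\varepsilon$ by Lemma 2.

Let $(z,f)\in\mathcal F$. Define
$$\Lambda_s=\sqrt{8|A(s)|/\delta},\qquad j(s,a)=\big\lfloor\Lambda_s\sqrt{f(s,a)}\big\rfloor,\qquad g(s,a)=\Big(\frac{j(s,a)+1}{\Lambda_s}\Big)^2.$$
At each $(s,a)$ we have $0<\sqrt g-\sqrt f\le1/\Lambda_s$. Hence $h>0$ and
$$0\le\frac1h-f=\frac{(g-f)^2}{2g-f}\le\frac{(g-f)^2}{g}\le\frac4{\Lambda_s^2}.$$
The sum of these differences over the actions at a state is at most $\delta/2$.

Take $v=v^k_f+\varepsilon\mathbf 1$, so that $0<v\le2\cdot\mathbf 1$ and $\gamma^Tv\le\xi_k+\varepsilon$. By (5), the right-hand side of the second inequality in (14) is at most
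$$(T^k_fv)(s)+2\cdot\frac\delta2=v^k_f(s)+\alpha\varepsilon+\delta=v(s).$$
Therefore $(z,f)\in C_g$.

We now count the vectors $g$ that can arise. At a state with one action there is one possibility. At a state with $q\ge2$ actions, the nonnegative integer vector $j=j(s,\cdot)$ satisfies
$$\|j\|_2\le\Lambda_s<\|j+\mathbf 1\|_2.$$
Two such vectors cannot differ by a nonzero multiple of $\mathbf 1$. Thus $j$ is determined by $j-(\min_aj(a))\mathbf 1$, which has a zero component and sum at most $H=q\sqrt{8/\delta}$. The number of possibilities is at most
$$q\binom{\lfloor H\rfloor+q-1}{q-1}\le\Big(2e\big(2\sqrt{8/\delta}+1\big)\Big)^{q-1}\le\big(40/\sqrt\delta\big)^{q-1}.$$
Multiplying over the states gives the first bound.

For the second list, raise all bounds in (9) by $\varepsilon$. Fix each $x_k(s')$, $s'\ne s^\circ$, at one of the values $-1/2+i\delta$, $i=1,\dots,\lceil1/\delta\rceil$. This gives $\lceil1/\delta\rceil^{N_1}$ SOCP systems, whose projections lie in $\mathcal F_\varepsilon$.

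Given $(z,f)\in\mathcal F$, the vector $x_k=v^k_f-v^k_f(s^\circ)\mathbf 1$ lies in $[-1/2,1/2]^S$. Round its components outside $s^\circ$ up to the grid to obtain $\hat x_k$, and put $v_k=v^k_f+\hat x_k-x_k+\alpha\varepsilon\mathbf 1$. Then $v_k-v_k(s^\circ)\mathbf 1=\hat x_k$ and
$$v^k_f+\alpha\varepsilon\mathbf 1\le v_k\le v^k_f+\varepsilon\mathbf 1.$$
It follows that $T^k_fv_k\le v^k_f+\alpha\varepsilon\mathbf 1\le v_k$ and $\gamma^Tv_k\le\xi_k+\varepsilon$. Hence this list also covers $\mathcal F$. ∎

Minimizing $z$ over the listed sets gives a lower bound on the optimal value of (3). Every point $(z,f)$ found in this way has worst-case objective cost at most $z+\varepsilon$ and exceeds each budget by at most $\varepsilon$. If all the sets are empty, (3) is infeasible.

By Theorem 2(b), for $n\ge3$ and $\ell$ actions per state, the exponent of $1/\varepsilon$ is within a factor of two of the best possible for such a list. When $K\ge\ell-2$, it is within a factor $n/(n-1)$.

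## 6 Machine replacement problem

In the model of [10, Section 4], an owner decides at each state whether to repair a machine. The objective is a working cost, and there is one budget on an opportunity cost. Thus $\ell=2$ and $K=1$. The formulation of [10] has $4n^2$ bilinear terms. The second formulation of Theorem 1 has $n$, namely the squares of $z$ and of $n-1$ repair probabilities. Table 1 lists the counts for the sizes studied there.

**Table 1.** Number of bilinear terms.

| States | Formulation of [10] | Theorem 1 | Theorem 1, fixed $z$ |
|---|---|---|---|
| 7 | 196 | 7 | 6 |
| 10 | 400 | 10 | 9 |
| 25 | 2500 | 25 | 24 |

Our counts do not grow when further budgets are added. They also apply to a fixed starting state, for which [10] needs a separate reformulation and a reachability assumption. Optimality gaps of up to 87.9% after two hours are reported in [10] for 25 states. We have not run solver experiments, so Table 1 compares formulations and not running times.

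## 7 Conclusion

We have determined how many bilinear terms are needed to describe the feasible stationary policies of a robust CMDP. At a fixed objective level and for $n\ge3$, the worst-case number is exactly $(n-1)\min\{K+1,\ell-1\}$. An SOCP formulation of polynomial size attains it without regularity assumptions, and optimizing the level costs at most one more term. We leave open whether this extra term can be avoided when $K\ge\ell-1$, and what the exact exponent between Theorems 2(b) and 3 is. A computational comparison of the formulations is another direction for future work.

## Appendix A. Dual formulation of the inner problem

*Proof of Lemma 1.* We omit $s$, and put $y(u)=M^Tu+m_0$ and $r(u)=m_1^Tu+m_2$.

Suppose first that $\|y(u)\|_2=r(u)$ throughout $\mathfrak U(s)$. Applying this identity to two points and their midpoint gives $\|y(u)+y(u')\|_2=\|y(u)\|_2+\|y(u')\|_2$. Hence all the vectors $y(u)$ are nonnegative multiples of one unit vector $\nu_0$. The linear constraints $y(u)=r(u)\nu_0$ and $r(u)\ge0$ therefore hold on $\mathfrak U(s)$, and they imply the cone constraint. We add them to $Bu\le b$ and replace the cone constraint by $\|0\|_2\le1$. Thus we may assume that some point of $\mathfrak U(s)$ satisfies the cone constraint strictly.

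If (6) holds and $u\in\mathfrak U(s)$, then
$$X^Tu=\beta^TBu+m_0^T\mu+m_2\theta-\big(\mu^Ty(u)+\theta r(u)\big)\le b^T\beta+m_0^T\mu+m_2\theta.$$
This gives $\sigma_s(X)\le t$.

Conversely, let $u^*$ maximize $X^Tu$ over $\mathfrak U(s)$. The Karush–Kuhn–Tucker conditions are necessary for a convex program with finite-valued functions whenever some feasible point satisfies all its non-affine constraints strictly [19, Theorems 28.2 and 28.3]. They provide $\beta\ge0$, $\theta\ge0$ and a vector $\nu$ with $\|\nu\|_2\le1$ and $\nu^Ty(u^*)=\|y(u^*)\|_2$, such that
$$X=B^T\beta+\theta(M\nu-m_1),\qquad\beta^T(Bu^*-b)=0,\qquad\theta\big(\|y(u^*)\|_2-r(u^*)\big)=0.$$
With $\mu=-\theta\nu$, these equations give $X^Tu^*=b^T\beta+m_0^T\mu+m_2\theta$. Hence (6) holds whenever $\sigma_s(X)\le t$. ∎

## Appendix B. Formulations in occupation-measure variables

**Theorem 4.** *Let $n\ge11$, $\ell\ge2$, $K\ge1$, $\alpha$ and $\gamma$ be given. There are a polyhedral instance of (3) and a level $z$ with the following property. If the policies associated with the points of a set $E\subseteq\mathbb R_+^{\mathcal K}$ are exactly those in $\mathcal F(z)$, then every formulation of $E$ has at least*
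$$\Big\lfloor\frac{n-8}3\Big\rfloor\,\min\Big\{\Big\lfloor\frac{K+1}2\Big\rfloor,\ \ell-1\Big\}$$
*bilinear terms.*

*Proof.* Put $q=\lfloor(n-5)/3\rfloor$ and $r=\min\{\lfloor(K+1)/2\rfloor,\ell-1\}$. Every state has the actions $a^0,\dots,a^{\ell-1}$. Choose distinct states $o$, $\iota$ and $s_i,s_i',s_i''$, $i=1,\dots,q$, outside $S^*$. For each $j=0,\dots,r-1$, define a model with the discount factor $\tau$ of Lemma 5 and uncertain parameters $\theta_i,\theta_i'\in[0,1]$, as follows.

- The states $s_i$ and $s_i''$ lead to $o$. At these states, action $a^j$ costs $1/(1-\tau)$.
- From $s_i'$, every action sends probability $(1-\theta_i)/2$ to $s_i''$ and $(1-\theta_i')/2$ to $s_i$. Action $a^j$ sends a further $\theta_i/2$ to $s_i$ and $\theta_i'/2$ to $\iota$. The other actions send this remaining probability to $o$.
- All other states are absorbing. Every action at $\iota$ costs one, and all unspecified costs are zero.

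These kernels form an $s$-rectangular polytope that satisfies the hypothesis of Lemma 5. Let $x_{ij},x'_{ij},x''_{ij}$ be the probabilities of $a^j$ at $s_i,s_i',s_i''$. The discounted costs from $s_i$, $s_i''$ and $\iota$ are $x_{ij}$, $x''_{ij}$ and $1$. From $s_i'$, the cost is
$$\frac\tau2\Big(x_{ij}+x''_{ij}+\theta_i\big(x'_{ij}x_{ij}-x''_{ij}\big)+\theta_i'\big(x'_{ij}-x_{ij}\big)\Big).$$
From all other states, including those in $S^*$, it is zero. The average $G_j(f,\theta,\theta')$ of these costs under $\gamma_k$ is therefore independent of $k$.

Let $\bar f$ be a policy with $x_{ij}=x'_{ij}=1/\ell$ and $x''_{ij}=1/\ell^2$ for all $i,j$. Then $G_j(\bar f,\cdot,\cdot)$ is a constant $\bar G_j$. In Lemma 5, use the kernels of model $j$ for both $k=2j$ and $k=2j+1$. Let $\tilde d^{2j}$ be the running cost of model $j$ minus $\bar G_j$, and let $\tilde d^{2j+1}=-\tilde d^{2j}$. For the remaining indices, take any single kernel and zero costs.

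With $z=\xi_0$, a policy lies in $\mathcal F(z)$ exactly when $G_j(f,\theta,\theta')=\bar G_j$ for all $j,\theta,\theta'$. Since $\gamma_k>0$, this is equivalent to
$$x'_{ij}=x_{ij},\qquad x''_{ij}=x_{ij}^2,\qquad\sum_{i=1}^q\big(c_ix_{ij}+c_i'x_{ij}^2\big)=\sum_{i=1}^q\Big(\frac{c_i}{\ell}+\frac{c_i'}{\ell^2}\Big), \tag{17}$$
for all indices, where $c_i,c_i'$ are positive constants. Near $\bar f$, the variables $x_{ij}$ with $i<q$ can be chosen freely. Hence the feasible arrays $x=(x_{ij})$ form a set of dimension at least $r(q-1)$.

Every $\rho\in E$ has positive total mass at each $s_i$ and $s_i''$. Otherwise, we could change an associated policy at that state alone and violate $x''_{ij}=x_{ij}^2$. Along a segment in $E$, both $x_{ij}$ and $x''_{ij}$ are therefore ratios of affine functions of the position on the segment. The square of a nonconstant such ratio is a rational function of degree two. Thus (17) forces $x$ to be constant on every convex subset of $E$.

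Now take a formulation of $E$ with $q'$ bilinear terms. Fixing the first factors gives convex subsets that cover $E$. As in the proof of Theorem 2(a), the feasible arrays $x$ are then a semialgebraic image of a subset of $\mathbb R^{q'}$. Hence $q'\ge r(q-1)$, which is the stated bound. ∎

## References

[1] Puterman, M.L.: *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley (1994)

[2] Altman, E.: *Constrained Markov Decision Processes*. Chapman and Hall/CRC (1999)

[3] Iyengar, G.N.: Robust dynamic programming. Math. Oper. Res. 30 (2005)

[4] Nilim, A., El Ghaoui, L.: Robust control of Markov decision processes with uncertain transition matrices. Oper. Res. 53 (2005)

[5] Wiesemann, W., Kuhn, D., Rustem, B.: Robust Markov decision processes. Math. Oper. Res. 38 (2013)

[6] Grand-Clément, J., Petrik, M.: On the convex formulations of robust Markov decision processes. arXiv:2209.10187 (2022)

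[7] Zhong, H., Ye, Y.: Linear programming representations and strongly polynomial algorithms for robust Markov decision processes. arXiv:2610.02131 (2026)

[8] Kitamura, T., Ghosh, A., Ayoub, A., Chu, T.D., Szepesvári, C.: Revisiting subgradient dominance in robust MDPs: counterexamples, hardness, and sufficient conditions. arXiv:2604.21177 (2026)

[9] Varagapriya, V., Singh, V.V., Lisser, A.: Rank-1 transition uncertainties in constrained Markov decision processes. Eur. J. Oper. Res. (2024)

[10] Varagapriya, V.: Transition uncertainties in constrained Markov decision models: a robust optimization approach. arXiv:2503.12238 (2025)

[11] Floudas, C.A., Visweswaran, V.: Primal-relaxed dual global optimization approach. J. Optim. Theory Appl. 78 (1993)

[12] Dey, S.S., Santana, A., Wang, Y.: New SOCP relaxation and branching rule for bipartite bilinear programs. arXiv:1803.09266 (2018)

[13] Balas, E.: Disjunctive programming: properties of the convex hull of feasible points. Discrete Appl. Math. 89 (1998)

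[14] Günlük, O., Linderoth, J.: Perspective reformulations of mixed integer nonlinear programs with indicator variables. Math. Program. 124 (2010)

[15] Lubin, M., Vielma, J.P., Zadik, I.: Mixed-integer convex representability. Math. Oper. Res. 47 (2022)

[16] Cubuktepe, M., Jansen, N., Junges, S., Katoen, J.-P., Papusha, I., Poonawala, H.A., Topcu, U.: Sequential convex programming for the efficient verification of parametric MDPs. arXiv:1702.00063 (2017)

[17] Borwein, J.M., Wolkowicz, H.: Regularizing the abstract convex program. J. Math. Anal. Appl. 83 (1981)

[18] Bochnak, J., Coste, M., Roy, M.-F.: *Real Algebraic Geometry*. Springer (1998)

[19] Rockafellar, R.T.: *Convex Analysis*. Princeton University Press (1970)
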